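# THE PRICE OF DECOUPLING IN RANKING REGRESSION

Claude

*Autonomous unpublished manuscript*

Spectral ranking regression trains a model on comparisons without ever showing it a comparison: the model is only fitted to targets attached to individual samples. We determine the statistical cost of this decoupling. Consider $m$ Bradley-Terry comparisons, a class of $e^D$ bounded models containing the truth, and a comparison design with spectral gap $\lambda$. Siamese maximum likelihood has prediction risk $O(D/m)$ for every $\lambda$. For i.i.d. pairs, we prove that the optimal risk of a decoupled algorithm is of order $\min\{D/(\lambda^2m),1\}$ if it returns one fitted model, and $\min\{D/(\lambda m),\sqrt{D/m}\}$ if it may combine models. If every compared pair is repeated logarithmically many times and $\lambda$ is not too small, the optimal risks become $D/(\lambda m)$ and $D/(\sqrt\lambda\,m)$. The upper bounds use only least squares. The lower bounds are unconditional and allow exponentially many exact regressions with arbitrary losses.

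Additional Key Words and Phrases: Plackett-Luce, ranking regression, ADMM, oracle complexity, spectral gap

## 1 INTRODUCTION

In ranking regression, the Plackett-Luce score of a sample is an unknown function of its features. The direct way to learn this function is to maximize the likelihood over a model class. Every likelihood term involves several samples, so for neural networks this calls for a siamese architecture.

Yıldız et al. [2022] take a different route. Their ADMM algorithm alternates between a spectral step, which reads the rankings, and a regression step, which fits the model to one target per sample. They report large speedups at comparable accuracy. Their convergence theorem covers affine models and guarantees a stationary point.

For a general model class, a question precedes convergence. *Even if every regression is solved exactly, can an algorithm that reaches its model only through per-sample regression be as accurate as the siamese estimator?* For convex classes it can, since the Frank-Wolfe method maximizes the likelihood using per-sample linear losses. We show that for non-convex classes it cannot in general, and we find the exact loss (Table 1).

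Table 1. Worst-case prediction risk, with $\delta=D/m$. The last two rows are tight up to constants. The first column holds for all $\lambda\in(0,1]$; Theorem 3.5 gives the ranges of $\lambda$ for the second.

| Method | Sampled pairs | Repeated pairs |
|---|---|---|
| Siamese maximum likelihood | $O(\delta)$ | $O(\delta)$ |
| Best decoupled, any output | $\min\{\delta/\lambda,\sqrt\delta\}$ | $\delta/\sqrt\lambda$ |
| Best decoupled, single model | $\min\{\delta/\lambda^2,1\}$ | $\delta/\lambda$ |

The table rests on three contributions.

- We give an averaging scheme that attains rates of order $1/m$ over arbitrary finite classes using only least squares (Theorem 3.3). It works even if no sample is observed twice.
- For repeated pairs, we show that estimating scores without features and then regressing on them attains the optimal single-model rate. Averaging around this fit gains a further factor $\sqrt\lambda$ (Theorem 3.4).
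- We prove matching lower bounds (Theorem 3.5). They cover the ADMM scheme with exact regression steps, for every separable proximal penalty and every schedule of its parameters.

Section 2 covers earlier work and notation, Section 3 states the results, and Section 4 lists open questions. The appendices contain all proofs.

## 2 RELATED WORK AND TECHNICAL PRELIMINARY

### 2.1 Related Work

**Rank Aggregation and Ranking Regression.** The spectral step of Yıldız et al. [2022] extends the algorithm of Maystre and Grossglauser [2015]. Without features, Shah et al. [2016] relate minimax estimation error to the comparison Laplacian, and Jiang et al. [2011] estimate scores by least squares on edges. With features, Kadioglu et al. [2021] analyze linear models, and Luo et al. [2026] bound the error of joint maximum likelihood with neural networks. In our results, the spectral gap enters the *prediction* risk, and only because of how the model is accessed.

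**Reductions from Ranking.** Ailon and Mohri [2008] reduce ranking to classification of pairs. Zheng et al. [2007] fit pairwise preferences by boosting per-sample regressions. Lee et al. [2026] compare pointwise and pairwise losses for reward learning when pointwise labels are available. We know of no earlier minimax rates for learning from comparisons through per-sample regression.

**Model Aggregation.** The method of Frank and Wolfe [1956] optimizes over the convex hull of a class. That estimator can be limited to the slow rate $m^{-1/2}$ [Lecué and Mendelson 2009]. The closest precedent for our algorithm is greedy Q-aggregation [Dai et al. 2012], which recovers the fast rate by penalizing the variance of the mixture. We borrow this idea. Q-aggregation measures variance in the norm of the loss, which here would require a pairwise oracle. We measure it per sample and pay for the change with the spectral gap.

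**Oracle Lower Bounds.** Hazan and Koren [2016] bound the power of optimization oracles in online learning. Rohatgi and Foster [2025] study the distinct roles of one-context and two-context regression in reinforcement learning. In sparse regression, Zhang et al. [2014] show under a complexity assumption that a conditioning constant affects efficient sparse estimators but not the optimal one. Our Lemma 3.6 is a version of known inclusions for random $\pm1$ polytopes [Giannopoulos and Hartzoulaki 2002; Litvak et al. 2005]. We prove it because we need the cube to appear without any shrinking factor.

### 2.2 Technical Preliminary

We consider the Plackett-Luce model on pairs, i.e., the Bradley-Terry model. Let $\mathcal F$ be a class of log-scores $f:\mathcal X\to[-B,B]$, where $B\ge1$ and $|\mathcal F|\le e^D$. Write $\nabla f(x,x')=f(x)-f(x')$ and $\sigma(u)=1/(1+e^{-u})$. Given pairs $e_1,\dots,e_m$, the labels $y_\ell\in\{0,1\}$ are independent with means $\sigma(\nabla f^*(e_\ell))$, for an unknown $f^*\in\mathcal F$. The negative log-likelihood is

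$$\mathcal L(g)=\frac1m\sum_{\ell=1}^m\Big[\log\big(1+e^{\nabla g(e_\ell)}\big)-y_\ell\nabla g(e_\ell)\Big].$$

For a distribution $\mu$ on pairs, let $\nu$ be the law of a uniformly chosen endpoint. Define

$$\mathcal E(h,h')=\tfrac12\,\mathbb E_\mu[\nabla h\,\nabla h'],\qquad V(h,h')=\operatorname{Cov}_\nu(h,h'),$$

and write $\mathcal E(h)$, $V(h)$ when $h'=h$. Always $\mathcal E(h)\le2V(h)$. We say that $\mu$ has *gap at least* $\lambda\in(0,1]$ if $\mathcal E(h)\ge\lambda V(h)$ for all bounded $h$. Endpoints drawn i.i.d. give $\lambda=1$. The gap is small when comparisons mostly stay within groups, as when players are matched by skill.

The risk of a function $g$ is its excess log-loss,

$$R(g)=\mathbb E_\mu\,\mathrm{KL}\big(\mathrm{Ber}(\sigma(\nabla f^*))\,\big\|\,\mathrm{Ber}(\sigma(\nabla g))\big).$$

Hats denote these quantities under the empirical distribution of the pairs. With $\alpha=\sigma'(2B)$, Taylor's theorem gives, for $|g|\le B$,

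$$\alpha\,\mathcal E(g-f^*)\le R(g)\le\tfrac14\,\mathcal E(g-f^*), \tag{1}$$

and the same holds with hats.

Throughout, $m\ge2$, $\delta=D/m\le1$, and $D\ge C_1\log m$. All constants depend only on $B$. The large constants $C_0$ (below) and $C_1$ are fixed in this order, and the unnamed constants $c,C$ do not depend on $C_1$.

## 3 DECOUPLED RANKING REGRESSION

### 3.1 Problem Formulation

We study two designs.

**Sampled Pairs.** The pairs are i.i.d. from an unknown $\mu$.

**Repeated Pairs.** The pairs are fixed, and $\mu$ is their empirical distribution. Each pair that occurs does so at least $L_0=\lceil C_0\log m\rceil$ times.

A *regression oracle* receives samples $x_1,\dots,x_n$ and arbitrary functions $\phi_i:\mathbb R\to\mathbb R$. It returns, as a whole function on $\mathcal X$, some element of

$$\arg\min_{f\in\mathcal F}\ \sum_i\phi_i(f(x_i)). \tag{2}$$

A *decoupled algorithm* knows the data, $\mathcal X$, $B$, $D$, and $\lambda$, but accesses $\mathcal F$ only through this oracle. It may be randomized, adaptive, and computationally unbounded. It must work however the oracle breaks ties. It is *single-model* if it outputs one of the oracle's answers.

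Algorithm 1 of Yıldız et al. [2022] has this form. With predicted scores $\tilde\pi_i=e^{f(x_i)}$, its model update (their Eq. (22)) is an instance of (2) under both the $\ell_2$ and the Kullback-Leibler penalty. The model it returns is the last one fitted.

Our benchmark is the following standard bound, proved in Appendix A for completeness.

**Proposition 3.1.** *In both designs, and for any gap, a minimizer $\hat f$ of $\mathcal L$ over $\mathcal F$ satisfies $\mathbb ER(\hat f)\le C\delta$.*

### 3.2 Key Technical Result: Averaging Anchored Regressions

Algorithm 1 maintains a distribution $\Pi_t$ over fitted models, with mean $g_t$. Each round linearizes the likelihood at $g_t$ and fits a new model near an *anchor* $z_t$. We write $d\mathcal L(g)[f]$ for the derivative at $g$ in direction $f$.

**Algorithm 1** Anchored Averaging, with parameter $\rho\in(0,1]$

1. Set $\eta=\rho/16$ and $T=\lceil64\rho^{-1}\log m\rceil$. Let $\Pi_0$ be the point mass at any oracle answer.
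2. For $t=0,\dots,T-1$:
   - Find $f_{t+1}\in\mathcal F$ minimizing $d\mathcal L(g_t)[f]+\rho\hat V(f-z_t)$ to within $\delta$.
   - Set $\Pi_{t+1}=(1-\eta)\Pi_t+\eta\,\mathbf 1_{f_{t+1}}$.
3. Return the average $g_T$, or a single model drawn from $\Pi_T$.

Section 3.5 reduces each round to least squares. The analysis tracks both the risk of the average and the spread of its components:

$$S_t=\mathbb E_{f\sim\Pi_t}\hat V(f-f^*),\qquad \Psi_t=\hat R(g_t)+\frac\rho8S_t .$$

**Lemma 3.2.** *With probability at least $1-2e^{-D}$, for all $t$ and all choices of anchors,*

$$\Psi_{t+1}\le\Big(1-\frac\eta2\Big)\Psi_t+\eta\Big(2\rho\,\hat V(z_t-f^*)+\frac{5\delta}{\rho}\Big). \tag{3}$$

See Appendix B for the proof. The two designs differ in which anchor is available.

### 3.3 Algorithm for Sampled Pairs

Here the observed comparison graph may be a matching, so scores cannot be estimated without the model. We anchor at the current average. The gap lets the first term of (3) absorb the error of this anchor.

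**Theorem 3.3.** *Suppose the pairs are sampled and $\mu$ has gap at least $\lambda$. Run Algorithm 1 with $z_t=g_t$, taking $\rho=\alpha\lambda/16$ if $\lambda\ge\sqrt\delta$ and $\rho=\sqrt\delta$ otherwise. Then, for $f\sim\Pi_T$,*

$$\mathbb ER(g_T)\le C\min\{\delta/\lambda,\sqrt\delta\},\qquad \mathbb ER(f)\le C\min\{\delta/\lambda^2,1\}.$$

The argument, given in Appendix C, uses the gap only on $\operatorname{conv}(\mathcal F)-f^*$.

### 3.4 Algorithm for Repeated Pairs

Repetitions provide a better anchor. Suppose pair $e$ occurs $L_e$ times and has $W_e$ labels equal to one. Let $\kappa=\sigma(-2B)/2$, and let $W_e'$ be the integer in $[\kappa L_e,(1-\kappa)L_e]$ nearest to $W_e$. With $H_j$ the $j$-th harmonic number, estimate the logit by the digamma-type statistic

$$U_e=H_{W'_e}-H_{L_e-W'_e}.$$

Compute featureless scores $\hat z\in\arg\min_z\mathbb E_{e\sim\mu}(\nabla z(e)-U_e)^2$ by solving a Laplacian system. Then let $\hat f\in\mathcal F$ minimize $V(f-\hat z)$ to within $\delta$.

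**Theorem 3.4.** *Suppose the pairs are repeated and $\mu$ has gap at least $\lambda$. Run Algorithm 1 with $z_t=\hat f$ and $\rho=\sqrt{\max\{\lambda,\delta\}}$. Then*

$$\mathbb ER(\hat f)\le C\min\{\delta/\lambda,1\},\qquad \mathbb ER(g_T)\le C\min\{\delta/\sqrt\lambda,\sqrt\delta\}.$$

Appendix D has the proof. The estimator $\hat f$ has the same two-stage form as the one-iteration baseline of Yıldız et al. [2022, Sec. 4.9]. By Theorem 3.5, further iterations cannot improve its worst-case order if the output is still a single fitted model.

### 3.5 Computational Complexity

Since $\mathcal L$ is shift invariant, $d\mathcal L(g_t)[f]=\mathbb E_{\hat\nu}[\gamma f]$ for a function $\gamma$ with $\mathbb E_{\hat\nu}\gamma=0$, computable in one pass over the data. Up to an additive constant, the objective in Algorithm 1 is therefore $\rho\hat V(f-u)$, where $u=z_t-\gamma/(2\rho)$.

Now $\hat V(f-u)=\min_b\mathbb E_{\hat\nu}(f-u-b)^2$. Each round is thus one weighted least-squares fit with an intercept, and so is the computation of $\hat f$. To avoid the intercept, call (2) for each $b$ in a grid of spacing $\sqrt\delta$ on $-\mathbb E_{\hat\nu}u+[-B,B]$, and keep the best answer. This loses at most $\delta$. Since $\rho\ge c\sqrt\delta$, both algorithms make $O(\delta^{-1}\log m)=O(m)$ calls in total.

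### 3.6 Matching Lower Bounds

**Theorem 3.5.** *Fix a decoupled algorithm that makes at most $e^{cD}$ oracle calls, and let $\hat g$ be its output. For each bound below, there are a class with $|\mathcal F|\le e^D$, a truth $f^*\in\mathcal F$, an exact oracle, and a design with gap at least $\lambda$ on which the bound holds.*

*(a) Sampled pairs, $0<\lambda\le1$:*

- *$\mathbb ER(\hat g)\ge c\min\{\delta/\lambda,\sqrt\delta\}$;*
- *$\mathbb ER(\hat g)\ge c\min\{\delta/\lambda^2,1\}$, if the algorithm is single-model.*

*(b) Repeated pairs, $\lambda\le1/4$:*

- *$\mathbb ER(\hat g)\ge c\,\delta/\sqrt\lambda$, if $\lambda\ge\sqrt{\delta\log m}$;*
- *$\mathbb ER(\hat g)\ge c\,\delta/\lambda$, if $\lambda\ge\delta\log m$ and the algorithm is single-model.*

In the hard instances, the truth rarely differs across a compared pair. The other models are decoys, which take the same values but often differ across pairs. The likelihood detects this roughness, whereas a per-sample loss cannot. Two lemmas, proved in Appendix E, show that some decoy wins every regression.

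Let $\mathcal K_s=\{u\in[-1,1]^n:\|u\|_2\le s\}$. Call $\mathcal Z\subseteq\{\pm1\}^n$ an *$s$-decoy set* if $\mathcal K_s\subseteq\operatorname{conv}\mathcal Z$.

**Lemma 3.6.** *With probability at least $3/4$, a collection of $N=\lceil144(n+2)^2e^{3s^2}\rceil$ independent uniform points of $\{\pm1\}^n$ is an $s$-decoy set.*

Consider models $f_\zeta$, $\zeta\in\{\pm1\}^n$, such that each value $f_\zeta(x)$ depends on at most one coordinate of $\zeta$. Let $\xi$ be a random index, and let $Y$ be data generated from $f_\xi$. Call $Y$ *weak* if the posterior of $\xi$ given $Y$ is a product over blocks of at most two coordinates and $\|\mathbb E[\xi\mid Y]\|_2\le s/2$.

Fix an $s$-decoy set $\mathcal Z$ and an oracle for $\{f_\zeta:\zeta\in\mathcal Z\}$. The *blind run* of an algorithm uses the data $Y$ and this oracle.

**Lemma 3.7.** *There are exact oracles for the classes $\mathcal F_\xi=\{f_\zeta:\zeta\in\mathcal Z\cup\{\xi\}\}$ such that any algorithm making at most $q$ calls agrees with its blind run, except with probability at most*

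$$\mathbb P(Y\text{ is not weak})+q\,e^{-s^2/16}.$$

Appendix F derives Theorem 3.5 from these lemmas.

## 4 CONCLUSION

Decoupling makes prediction risk depend on the spectral gap of the comparison design. The factor lost is $\lambda^{-1/2}$, $\lambda^{-1}$, or $\lambda^{-2}$, depending on whether pairs are repeated and whether fitted models are averaged. Without an assumption on the gap, a single decoupled model can have constant risk where the siamese estimator has risk $O(D/m)$.

These are worst-case results for pairwise data and black-box classes. They do not constrain methods that differentiate through a parametrization. We leave open the optimal rate for repeated pairs and arbitrary outputs when $\lambda<\sqrt{\delta\log m}$, the least number of rounds needed, and whether ADMM itself attains the single-model rates.

## REFERENCES

N. Ailon and M. Mohri. 2008. An efficient reduction of ranking to classification. In *COLT*.

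D. Dai, P. Rigollet, and T. Zhang. 2012. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40, 3, 1878–1905.

M. Frank and P. Wolfe. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3.

A. Giannopoulos and M. Hartzoulaki. 2002. Random spaces generated by vertices of the cube. *Discrete & Computational Geometry* 28.

E. Hazan and T. Koren. 2016. The computational power of optimization in online learning. In *STOC*.

X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. 2011. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming* 127.

B. Kadioglu, P. Tian, J. Dy, D. Erdoğmuş, and S. Ioannidis. 2021. On the sample complexity of rank regression from pairwise comparisons. arXiv:2105.01463.

G. Lecué and S. Mendelson. 2009. Aggregation via empirical risk minimization. *Probability Theory and Related Fields* 145.

J. Lee, M. Ha, S. Kim, Y. Kim, E. Lee, S. Shin, and K.-S. Jun. 2026. Pointwise or pairwise: When do pairwise losses help reward learning, provably? arXiv:2609.37209.

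A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. 2005. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195.

Y. Luo, S. Fang, R. Han, and Y. Xu. 2026. Deep ranking with heterogeneous effects. arXiv:2604.16129.

L. Maystre and M. Grossglauser. 2015. Fast and accurate inference of Plackett-Luce models. In *NeurIPS*.

D. Rohatgi and D. J. Foster. 2025. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. 2016. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR* 17.

İ. Yıldız, J. Dy, D. Erdoğmuş, S. Ostmo, J. P. Campbell, M. F. Chiang, and S. Ioannidis. 2022. Spectral ranking regression. doi:10.1145/3530693.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*.

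Z. Zheng, K. Chen, G. Sun, and H. Zha. 2007. A regression framework for learning ranking functions using relative relevance judgments. In *SIGIR*.

## APPENDICES

In the upper bounds, every output is bounded by $B$ and so has risk at most $C$. Events of probability $Ce^{-D}\le C\delta$ can therefore be discarded.

## A PROOF OF PROPOSITION 3.1

We first record two concentration bounds that are also used later.

**Label noise.** Let $Z(h)=\frac1m\sum_\ell\big(y_\ell-\sigma(\nabla f^*(e_\ell))\big)\nabla h(e_\ell)$. Direct substitution gives

$$\hat R(g)=\mathcal L(g)-\mathcal L(f^*)+Z(g-f^*). \tag{4}$$

Given the pairs, Hoeffding's inequality yields $\mathbb P(|Z(h)|>t)\le2\exp(-mt^2/\hat{\mathcal E}(h))$. By a union bound, with probability at least $1-2e^{-D}$,

$$|Z(h)|\le\sqrt{2\delta\hat{\mathcal E}(h)}\le2\sqrt{\delta\hat V(h)}\qquad\text{for all }h\in\mathcal F-f^*. \tag{5}$$

**Quadratic forms.** With probability at least $1-Ce^{-D}$, for $Q\in\{\mathcal E,V\}$ and all $h,h'\in\mathcal F-f^*$,

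$$|\hat Q(h,h')-Q(h,h')|\le C\big(\sqrt{\delta Q(h)}+\delta\big). \tag{6}$$

For repeated pairs the left side is zero. For sampled pairs, $\hat{\mathcal E}(h,h')$ is an average of $m$ bounded i.i.d. terms with second moment at most $C\mathcal E(h)$. For $V$, center $h$ and $h'$ under $\nu$ and write

$$\hat V(h,h')=\mathbb E_{\hat\nu}[hh']-\mathbb E_{\hat\nu}h\;\mathbb E_{\hat\nu}h'.$$

Both $\mathbb E_{\hat\nu}[hh']$ and $\mathbb E_{\hat\nu}h$ are averages of $m$ bounded i.i.d. terms with second moment at most $CV(h)$, and $|\mathbb E_{\hat\nu}h'|\le C$. Bernstein's inequality at level $e^{-3D}$ and a union bound give (6). Taking $h'=h$ also gives

$$Q(h)\le2\hat Q(h)+C\delta. \tag{7}$$

**The proposition.** Put $h=\hat f-f^*$. By (1), (4), and (5),

$$\alpha\hat{\mathcal E}(h)\le\hat R(\hat f)\le Z(h)\le\sqrt{2\delta\hat{\mathcal E}(h)}.$$

Hence $\hat{\mathcal E}(h)\le C\delta$, and (7) and (1) finish the proof. ∎

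## B PROOF OF LEMMA 3.2

Assume (5). Write $g=g_t$, $f=f_{t+1}$, $v=\hat V(f-f^*)$, and $w=\hat V(z_t-f^*)$. Compare $f$ with $f^*$ in the regression step, and use $\hat V(f-z_t)\ge v/2-w$. This gives

$$d\mathcal L(g)[f-f^*]\le2\rho w-\rho v/2+\delta.$$

By (4), $d\hat R(g)=d\mathcal L(g)+Z$. By (5), $Z(f-f^*)\le2\sqrt{\delta v}\le\rho v/4+4\delta/\rho$. Convexity of $\hat R$ gives $d\hat R(g)[f^*-g]\le-\hat R(g)$. Adding these bounds,

$$d\hat R(g)[f-g]\le-\hat R(g)+2\rho w-\rho v/4+5\delta/\rho.$$

By Jensen's inequality $\hat V(g-f^*)\le S_t$, so $\hat{\mathcal E}(f-g)\le2\hat V(f-g)\le4(v+S_t)$. Since $\sigma'\le1/4$,

$$\hat R(g_{t+1})\le\hat R(g)+\eta\,d\hat R(g)[f-g]+\eta^2(v+S_t).$$

Finally, $S_{t+1}=(1-\eta)S_t+\eta v$ and $\eta=\rho/16$. Therefore

$$\Psi_{t+1}\le(1-\eta)\hat R(g)+\Big(1-\frac\eta2\Big)\frac\rho8S_t+\eta\rho v\Big(-\frac14+\frac1{16}+\frac18\Big)+\eta\Big(2\rho w+\frac{5\delta}\rho\Big).$$

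The coefficient of $v$ is negative, which proves (3). ∎

## C PROOF OF THEOREM 3.3

Assume (5) and (6), and put $\Delta_t=g_t-f^*$. Average (6) over two independent draws from $\Pi_t$. Bilinearity, (7), and Jensen's inequality give, for $Q\in\{\mathcal E,V\}$,

$$|\hat Q(\Delta_t)-Q(\Delta_t)|\le\varepsilon_t:=C\big(\sqrt{\delta S_t}+\delta\big)\le\frac\rho{64}S_t+\frac{C\delta}\rho. \tag{8}$$

Suppose $\lambda\ge\sqrt\delta$. By (8), the gap, and (1),

$$\lambda\hat V(\Delta_t)\le\mathcal E(\Delta_t)+\varepsilon_t\le\hat R(g_t)/\alpha+2\varepsilon_t.$$

Multiplying by $\alpha/8$ gives $2\rho\hat V(\Delta_t)\le\Psi_t/8+C\delta/\rho$. Thus (3) becomes

$$\Psi_{t+1}\le(1-3\eta/8)\Psi_t+C\eta\delta/\rho.$$

If $\lambda<\sqrt\delta$, the same recursion follows from $\hat V(\Delta_t)\le4B^2$ and $\rho=\delta/\rho$.

Since $\Psi_0\le C$ and $\eta T\ge4\log m$, we obtain $\Psi_T\le C\delta/\rho$. In other words, $\hat R(g_T)\le C\delta/\rho$ and $S_T\le C\delta/\rho^2$. By (1) and (8),

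$$R(g_T)\le C\big(\hat R(g_T)+\varepsilon_T\big)\le C\delta/\rho.$$

By (1) and (7),

$$\mathbb E_{f\sim\Pi_T}R(f)\le\tfrac12\,\mathbb E_{f\sim\Pi_T}V(f-f^*)\le S_T+C\delta\le C\delta/\rho^2.$$

Substituting $\rho$ proves both bounds. ∎

## D PROOF OF THEOREM 3.4

In this design, hatted and unhatted quantities coincide.

**Bias of the logits.** Let $W\sim\mathrm{Bin}(L,p)$ with $p\in[2\kappa,1-2\kappa]$. From $H_j=\int_0^1\frac{1-t^j}{1-t}\,dt$ we get $\mathbb EH_W=\sum_{j=1}^L(1-(1-p)^j)/j$. Hence

$$\mathbb E[H_W-H_{L-W}]=\sum_{j=1}^L\frac{p^j-(1-p)^j}{j}.$$

The infinite series equals $\log\frac p{1-p}$, and its tail is at most $Ce^{-cL}$ in absolute value. Clipping occurs with probability at most $2e^{-2\kappa^2L}$ and changes the statistic by at most $2L$. So, for large $C_0$,

$$|\mathbb EU_e-\nabla f^*(e)|\le1/m.$$

Moreover, changing one label changes $U_e$ by at most $2/(\kappa L_e)$.

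**The anchor.** Fix $h\in\mathcal F-f^*$. The gap makes $\mathcal E$ an inner product on functions of the observed samples, modulo constants. So there is a $\varphi$ with $\mathcal E(\varphi,\cdot)=V(h,\cdot)$. From $\mathcal E(\varphi)=V(h,\varphi)\le\sqrt{V(h)\mathcal E(\varphi)/\lambda}$ we get $\mathcal E(\varphi)\le V(h)/\lambda$. The normal equations for $\hat z$ give

$$V(h,\hat z-f^*)=\mathcal E(\varphi,\hat z-f^*)=\frac1{2m}\sum_eL_e\,\nabla\varphi(e)\,\big(U_e-\nabla f^*(e)\big).$$

The right side has mean at most $\sqrt{\mathcal E(\varphi)}/m$. Label $\ell$ changes it by at most $|\nabla\varphi(e_\ell)|/(\kappa m)$, and the squares of these bounds sum to $2\mathcal E(\varphi)/(\kappa^2m)$. By McDiarmid's inequality and a union bound, with probability at least $1-e^{-D}$,

$$V(h,\hat z-f^*)\le C\sqrt{\delta V(h)/\lambda}\qquad\text{for all }h\in\mathcal F-f^*.$$

For $h=\hat f-f^*$, the definition of $\hat f$ gives $V(h)\le2V(h,\hat z-f^*)+\delta$. Therefore

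$$V(\hat f-f^*)\le C\min\{\delta/\lambda,1\}=C\delta/\rho^2.$$

Together with (1), this proves the first claim.

**Averaging.** Substituting the last bound in (3) gives $\Psi_{t+1}\le(1-\eta/2)\Psi_t+C\eta\delta/\rho$. Hence $R(g_T)\le\Psi_T\le C\delta/\rho$, which is the second claim. ∎

## E PROOFS OF LEMMAS 3.6 AND 3.7

**Proof of Lemma 3.6.** Fix $u\in\mathcal K_s$ and $v\in\mathbb R^n$, and let $A=\{\zeta\in\{\pm1\}^n:\langle v,\zeta-u\rangle\ge0\}$. We first show that $A$ has uniform measure at least $e^{-3s^2}/144$.

Let $J=\{i:|u_i|>1/2\}$. Define a product law $\mathbb Q$ on $\{\pm1\}^n$ as follows. For $i\in J$, set $\zeta_i=\operatorname{sign}(v_i)$, with $\operatorname{sign}(0)=1$. For $i\notin J$, give $\zeta_i$ mean $u_i$. Under $\mathbb Q$,

$$\langle v,\zeta-u\rangle\ge X:=\sum_{i\notin J}v_i(\zeta_i-u_i).$$

The nonzero summands are centered and have kurtosis $(1+3u_i^2)/(1-u_i^2)\le3$. So $\mathbb EX^4\le3(\mathbb EX^2)^2$, and Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. On the other hand,

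$$\tfrac12\mathbb E|X|=\mathbb EX_+\le\big(\mathbb EX^2\cdot\mathbb Q(X\ge0)\big)^{1/2}.$$

Hence $\mathbb Q(A)\ge1/12$. This also holds trivially if $X\equiv0$.

The density of $\mathbb Q$ relative to the uniform law has second moment $2^{|J|}\prod_{i\notin J}(1+u_i^2)\le e^{3s^2}$. The claimed measure bound follows by Cauchy-Schwarz.

By Sauer's lemma, halfspaces cut out at most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ subsets of the cube. The $N$ points therefore meet every set $A$ of the above form, except with probability at most $2^{(n+1)^2}e^{-(n+2)^2}<1/4$. When they do, no hyperplane strictly separates a point of $\mathcal K_s$ from their convex hull. ∎

**Proof of Lemma 3.7.** Let the oracle for $\mathcal F_\xi$ return the decoy oracle's answer unless $f_\xi$ is strictly better. Every real function of a single sign is affine. So, on the models $f_\zeta$, each query (2) amounts to maximizing $\langle v,\zeta\rangle$ for some $v\in\mathbb R^n$.

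Condition on a weak $Y$ and on the algorithm's random bits. This fixes all queries of the blind run. Consider one of them, $v$. The support function of the intersection $\mathcal K_s$ is the infimal convolution of $\|\cdot\|_1$ and $s\|\cdot\|_2$. Hence we can write $v=v'+v''$ with

$$\|v'\|_1+s\|v''\|_2=\max_{u\in\mathcal K_s}\langle v,u\rangle\le\max_{\zeta\in\mathcal Z}\langle v,\zeta\rangle.$$

Since $\langle v',\xi\rangle\le\|v'\|_1$, the truth can be strictly better only if $\langle v'',\xi\rangle>s\|v''\|_2$.

The posterior mean of $\langle v'',\xi\rangle$ is at most $s\|v''\|_2/2$. This variable is a sum of independent block terms whose squared ranges total at most $8\|v''\|_2^2$. By Hoeffding's inequality, the truth wins with probability at most $e^{-s^2/16}$. If it wins none of the blind run's queries, the two runs coincide. A union bound completes the proof. ∎

## F PROOF OF THEOREM 3.5

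**Common setup.** Set $s^2=c_1D$ with $c_1=1/(100C_0)$, and allow $q\le e^{s^2/32}$ calls. Both constructions have $n\le m^4$. For large $C_1$, the decoy set of Lemma 3.6 therefore satisfies $N+1\le e^D$, and $qe^{-s^2/16}\le m^{-2}$.

By Pinsker's inequality, $R(g)\ge2\operatorname{Err}(g)$, where

$$\operatorname{Err}(g)=\mathbb E_\mu\big(\sigma(\nabla g)-\sigma(\nabla f^*)\big)^2\in[0,1].$$

In each construction, $Y$ will be weak except with probability at most $8/m^2$. By Lemma 3.7, the expected errors of the real and blind runs then differ by at most $9/m^2$. All bounds below are at least $c\delta$, so this difference is negligible for large $C_1$. It thus suffices to bound the error of the blind run on average over $\xi$. Some fixed $\xi$ then gives the required instance.

We use amplitudes $a\le1$ and write $\tau=\tanh a\in[a/2,a]$. For signs $\omega,\omega'$,

$$\sigma(a\omega-a\omega')=\tfrac12+\tfrac\tau4(\omega-\omega'). \tag{9}$$

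### F.1 Sampled Pairs

We may assume $\lambda\ge\sqrt\delta$, because the instance for $\lambda=\sqrt\delta$ serves for all smaller $\lambda$.

**The instance.** Let $n=m^4$, $\mathcal X=[n]\times\{\pm1\}$, and

$$f_\zeta(i,t)=a\,t\,\zeta_i,\qquad a^2=\frac{c_1\delta}{2\lambda^2}.$$

Draw $\xi$ uniformly, put $\omega(i,t)=t\xi_i$, and define

$$\mu(x,x')=\frac{1+(1-\lambda)\,\omega(x)\,\omega(x')}{(2n)^2}.$$

Both marginals are uniform, and $\omega$ has mean zero and variance one. Hence

$$\mathcal E(h)=V(h)-(1-\lambda)V(h,\omega)^2\ge\lambda V(h),$$

so the gap is at least $\lambda$.

Draw a test pair in addition to the $m$ training pairs. The $2m+2$ indices in $[n]$ are i.i.d. uniform and independent of $\xi$. They are distinct except with probability at most $8/m^2$. Condition on distinct indices. The pairs, together with their hidden signs and labels, are then independent of one another. Within a pair, the observed signs $(t,t')$ are uniform and independent of the hidden signs $(\omega,\omega')$, whose law is $(1+(1-\lambda)\omega\omega')/4$.

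**The data are weak.** By (9), the posterior of $(\omega,\omega')$ for a training pair with label $y$ is

$$\tfrac14\big(1+(1-\lambda)\omega\omega'\big)\big(1+\tfrac\tau2(2y-1)(\omega-\omega')\big).$$

Each of the two signs has posterior mean $\pm\tau\lambda/2$, and unobserved coordinates remain independent and uniform. So the posterior is a product over blocks of size at most two, and

$$\|\mathbb E[\xi\mid Y]\|_2^2=m\tau^2\lambda^2/2\le s^2/4.$$

**Error of the blind run.** The blind prediction on the test pair is independent of that pair's hidden signs. By (9), the true probability has mean $1/2$ and variance $\lambda\tau^2/8$. Every output therefore has expected squared error at least $\lambda\tau^2/8\ge c\delta/\lambda$.

A single-model blind run outputs some $f_\zeta$. On the test pair $((i,t),(j,t'))$ it predicts $\frac12+\frac\tau4(t\zeta_i-t'\zeta_j)$. The signs $t,t'$ are uniform and independent of $\zeta$, so this prediction has mean squared distance $\tau^2/8$ from $1/2$. Its expected squared error is thus at least $\tau^2/8\ge c\delta/\lambda^2$. This proves (a).

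### F.2 Repeated Pairs

Both cases of (b) have $\delta\log m\le\lambda\le1/4$.

**The design.** Put

$$L=L_0,\qquad r=\Big\lfloor\frac1{4\lambda}\Big\rfloor,\qquad k=\Big\lfloor\frac m{(r+1)L}\Big\rfloor-1.$$

The samples are $o$, $o'$, and $u_j,u_j'$ for $j\in[k]$. Compare each pair $(u_j,o)$ $L$ times, and each *heavy* pair $(u_j,u'_j)$ $rL$ times. Assign the remaining comparisons, of which there are at least $L$, to $(o',o)$.

We have $1/(4\lambda)<r+1\le1/(2\lambda)$ and $L\le2C_0\log m$. It follows that

$$k\ge\frac D{2C_0}\ge2,\qquad kL\le4\lambda m,\qquad \frac m4\le krL\le m. \tag{10}$$

To check the gap, shift $h$ so that $h(o)=0$, and use $h(u_j')^2\le2h(u_j)^2+2(h(u_j)-h(u_j'))^2$. This gives

$$V(h)\le\mathbb E_\nu h^2\le(3r+1)\,\mathcal E(h)\le\mathcal E(h)/\lambda.$$

**The models.** Let $n=2k$, with one coordinate for each $u_j$ and each $u'_j$. Set $f_\zeta(x)=a\zeta_x$ on these samples, and $f_\zeta(o)=f_\zeta(o')=0$. Take

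$$a^2=c_2c_1\delta/\lambda,$$

where $c_2$ is a small absolute constant. The blocks $(\xi_{u_j},\xi_{u_j'})$ are independent. Each equals $+-$ or $-+$ with probability $p/2$ each, and $++$ or $--$ with probability $(1-p)/2$ each. We take $p=0$ for the single-model bound and $p=\sqrt\lambda\le1/2$ for the general bound. The assumptions on $\lambda$ give $La^2\le c_2$ in both cases, and $rLa^2\le c_2$ when $p>0$.

**The data are weak.** The posterior factors over the blocks. Let $P_{++},P_{--},P_{+-},P_{-+}$ be the laws of one block's labels under its four sign patterns. Their prior mixture $\bar P$ satisfies $\bar P\ge P_{++}/4$. The posterior mean of either sign is

$$M=\frac{(1-p)(P_{++}-P_{--})\pm p\,(P_{+-}-P_{-+})}{2\bar P}.$$

Consequently,

$$\mathbb EM^2\le2\chi^2(P_{--}\|P_{++})+4p^2\big[\chi^2(P_{+-}\|P_{++})+\chi^2(P_{-+}\|P_{++})\big].$$

Two Bernoulli laws with logits in $[-2a,2a]$ have $\chi^2$-divergence at most $10a^2$, and $1+\chi^2$ multiplies over independent labels. The laws $P_{++}$ and $P_{--}$ differ on only $L$ labels. Hence $\mathbb EM^2\le C(L+p^2rL)a^2$ with an absolute constant $C$. By (10), for small $c_2$,

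$$\mathbb E\,\|\mathbb E[\xi\mid Y]\|_2^2\le C\lambda ma^2\le s^2/16.$$

This squared norm is a sum of independent block terms in $[0,2]$. By a Chernoff bound, it exceeds $s^2/4$ with probability at most

$$\exp\big((e-1)s^2/32-s^2/8\big)\le e^{-s^2/16}\le m^{-2}.$$

**Error of a single model.** A uniform $\zeta$ has unequal signs on fewer than $k/4$ heavy pairs with probability at most $e^{-k/8}$. By (10) and the choices of $c_1$ and $C_1$, we have $Ne^{-k/8}<1/2$. Lemma 3.6 therefore provides an $s$-decoy set in which every member has unequal signs on at least $k/4$ heavy pairs.

When $p=0$, the true probability on every heavy pair is $1/2$. By (9) and (10), every decoy then has

$$\operatorname{Err}\ge\tau^2/64\ge c\,\delta/\lambda.$$

**Error of an arbitrary output.** Take $p=\sqrt\lambda$ and fix a heavy pair. The patterns $+-$ and $-+$ each have prior probability $p/2$, and they give true probabilities $(1\pm\tau)/2$. For small $c_2$, the same $\chi^2$ estimate shows that $P_{+-}$ and $P_{-+}$ are within $1/2$ in total variation. Everything else available to the blind run is independent of this block.

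For any prediction, the squared errors under the two patterns sum to at least $\tau^2/2$. The expected squared error on this pair is therefore at least

$$\frac p2\cdot\frac12\cdot\frac{\tau^2}2=\frac{p\tau^2}8.$$

By (10), heavy pairs have total mass at least $1/4$. Hence $\mathbb E\operatorname{Err}\ge p\tau^2/32\ge c\,\delta/\sqrt\lambda$. This proves (b). ∎
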